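# Open-Loop and Closed-Loop Strategies for Scalar Linear Quadratic Mean Field Games on Long Horizons: The Emergence of a Major Player

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mean field games, a major player is normally part of the model. We show that closed-loop play can create one. We study an $N$-player linear quadratic game with scalar states, in which the players differ only in their bounded exposures to the population mean. The terminal weight is that of an isolated stationary regulator, and a condition on the coupling makes the mean field Riccati equations solvable on every horizon. If the mean field trajectory is stable, the unique linear closed-loop equilibrium converges to the mean field law uniformly in the horizon. If it is unstable, there is a phase transition at an explicit threshold. Below the threshold, all gains are bounded uniformly in $N$ and the horizon. Above it, suppose the largest exposure exceeds the next by $\delta_N\gg1/N$. Once the remaining time exceeds $CN(1+|\log\delta_N|)$, the most exposed player applies a gain of order $N$ to the mean and stabilizes the whole population. In contrast, when the coupling is purely dynamic and strong enough, the open-loop gains are uniformly bounded on both sides of the threshold.

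## I. Introduction

Mean field game (MFG) theory [2], [3] rests on the premise that no single player matters. When one player does matter, it is given a large weight in the dynamics or the costs, as in the major–minor model of Huang [4]. It is natural to expect that a game with only minor players has only equilibria in which they stay minor.

The direct approach allows this expectation to be tested, because it solves the $N$-player game before taking any limit. Huang and Zhou [5] developed it for closed-loop equilibria of linear quadratic (LQ) games. Liang, Wang and Zhang [1] treated open-loop and closed-loop equilibria together. On a fixed horizon, when the limiting Riccati equations are solvable, they obtained the same decentralized control from both. Their motivating question was whether this agreement is universal.

The comparison of the two strategy classes in large games goes back to Fudenberg and Levine [6]. For fixed horizons, bounded data and nondegenerate noise, Lacker [7] showed that closed-loop limits are weak mean field equilibria. His proof uses the fact that only few players can be influential at once. For heterogeneous LQ games with monotonicity, estimates independent of $N$ were obtained in [8]. Redaelli [9] made them uniform in the horizon under strong displacement monotonicity, and ergodic open-loop equilibria of displacement monotone games are treated in [10]. Failures of the mean field picture are known for singular interactions [11] and for punishment strategies with memory [12].

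This paper describes a different failure, which occurs in the unique linear Markov equilibrium of a convex game with regular data. We take the scalar model of [1] and let player $i$ feel the population mean with a factor $\theta_i$. When the mean field trajectory is unstable, stabilizing it is a public good. We determine who provides it. The main contributions are the following, all under (A1)–(A2) below.

- **A phase transition.** In the unstable case, the outcome is decided by comparing an explicit constant $\gamma/\sqrt{q_c}$ of the model with
$$\Theta_N=\theta_1-\frac1N\sum_{j=1}^N\sqrt{\theta_1^2-\theta_j^2},\qquad \theta_1=\max_j\theta_j .$$
Below this threshold, all players stay minor on all horizons. Above it, player 1 becomes a major player on long horizons, provided its lead in exposure is much larger than $1/N$ (Theorem 4.2).
- **Instability of the homogeneous model.** If $\gamma>\sqrt{q_c}$, a vanishing increase in the exposure of one player, still much larger than $1/N$, changes the long-horizon limit gains of everybody else. For a fixed increase we compute the time of the transition (Corollary 4.3).
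- **No such effect in open loop.** If $\Gamma=0$ and $A+G>\sqrt{A^2+Q}$, all players stay minor in the open-loop equilibrium, for every admissible profile of exposures (Theorem 3.1).

Our reduced system contains the classical Riccati system of a game with one shared scalar state. Its multiple and asymmetric stationary solutions are known [13], and its long-horizon behaviour for two players was studied in [14]. The idea that the most interested member of a group ends up providing a public good is Olson's [15]. The new ingredients here are a reduction of the game with $N$ private states whose errors are uniform in time, and an entropy argument that gives the exact threshold.

Section II formulates the problem. Section III treats the centralized equilibria, and Section IV their large-population limits. Section V concludes. Proofs are in the appendices.

*Notation.* We write $\varepsilon=1/N$. The vectors $e_i$ form the standard basis of $\mathbb R^N$, $\mathbf 1=\sum_ie_i$, and $\langle f\rangle=\varepsilon\sum_if_i$. The norms $|\cdot|_1$ and $|\cdot|_\infty$ are entrywise, and $\|K\|=\max_i\sum_j|K_{ij}|$. A prime denotes the derivative in the remaining time $\tau=T-t$. Constants $c,C>0$ and $O(\cdot)$ terms may depend on the model, on fixed auxiliary parameters and on the margins in assumed strict inequalities. They never depend on $N$, $\tau$, $T$ or the player.

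## II. Problem Formulation

### A. The $N$-player Nash game and centralized control

Player $i$ has a scalar state and the cost functional
$$dx_i=(Ax_i+\theta_iGx^{(N)}+u_i)\,dt+\sigma\,dw_i,\qquad x^{(N)}=\langle x\rangle, \tag{1}$$
$$J_i=\mathbb E\int_0^T\big[Q(x_i-\theta_i\Gamma x^{(N)})^2+u_i^2\big]dt+P\,\mathbb E\,x_i(T)^2 . \tag{2}$$
Here $Q>0$, and
$$\nu=\sqrt{A^2+Q},\qquad P=A+\nu,\qquad h=G-\nu,\qquad D=PG-Q\Gamma .$$
Thus $P$ is the stationary Riccati solution of an isolated player. For $\theta_i\equiv1$, this is a scalar case of the model in [1]. We assume throughout:

**(A1)** The Brownian motions and initial states are mutually independent. The initial states have mean $\bar x_0$ and uniformly bounded second moments. The exposures may depend on $N$. They lie in a fixed interval $[\theta_-,\theta_+]\subset(0,\infty)$, with $\langle\theta\rangle=1$ and $\theta_1=\max_i\theta_i$.

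**(A2)** $0<D<2\nu G$.

Since $0<P<2\nu$, (A2) holds whenever $\Gamma=0$ and $G>0$.

A control is admissible if it is square integrable and adapted to all initial states and Brownian motions.

**Definition 1.** An *open-loop Nash equilibrium* is a tuple of admissible controls such that no player can lower its cost while the other control processes are held fixed.

**Definition 2.** A *linear closed-loop Nash equilibrium* is a feedback $u=-\hat K(T-t)x$, with $\hat K$ bounded, such that for every initial state no player can lower its cost by an admissible control while the others keep their feedback laws.

The gains below depend on $T$ only through $\tau$.

**Definition 3.** A family of gain matrices is *uniformly minor* if it is defined for all $\tau\ge0$ and all $N\ge N_0$, and $\sup_{N\ge N_0}\sup_{\tau\geq0}\|K(\tau)\|<\infty$.

### B. Decentralized control

For this model, the limiting Riccati equations of [1], [5] have the solution $(P,\beta^\infty)$, where
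$$(\beta^\infty)'=(h-\nu-\beta^\infty)\beta^\infty+D,\qquad\beta^\infty(0)=0 .$$
The mean field law is
$$u_i^d=-Px_i-\theta_i\beta^\infty(T-t)\bar x,\qquad \dot{\bar x}=\big(h-\beta^\infty(T-t)\big)\bar x . \tag{3}$$
The function $\beta^\infty$ exists for all $\tau$. It increases exponentially fast to the positive root $\beta_*$ of its right-hand side, and (A2) gives $\beta_*<G$. Set
$$H_*=h-\beta_*,\qquad \gamma=h-\frac D\nu,\qquad q(\beta)=2G\beta-\beta^2+Q\Gamma^2,\qquad q_c=q\Big(\frac D\nu\Big)=\frac{Q(G+A\Gamma)^2}{\nu^2}.$$
One checks that $\nu\gamma=H_*(\nu+\beta_*)$. So, far from the terminal time, the mean field trajectory decays if $\gamma<0$ and grows if $\gamma>0$. In the second case $0<D/\nu<G$, and hence $q_c>0$.

**Problem (P1).** Decide whether the open-loop gains are uniformly minor.

**Problem (P2).** Decide the same for the closed-loop gains, and find their limit when they are not.

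## III. Main Results for Centralized Control

Put $\mathbf A=AI+\varepsilon G\theta\mathbf 1^T$.

### A. Open-loop Nash equilibrium

**Theorem 3.1.** *Let $\Gamma=0$ and $A+G>\nu$. For all large $N$ and every $T$, the open-loop Nash equilibrium exists and is unique. It has a feedback representation $u=-\check K(T-t)x$, and $\check K$ is uniformly minor. For $\tau\ge C\log N$,*
$$\|\check K(\tau)-(2A+G)I-\varepsilon G\theta\mathbf 1^T\|=O(\varepsilon).$$

**Proof.** See Appendix A.1. ∎

### B. Closed-loop Nash equilibrium

Consider the coupled Riccati equations for $N\times N$ matrices
$$\begin{aligned}(\mathbf P^i)'&=\mathbf P^i(\mathbf A-\hat K)+(\mathbf A-\hat K)^T\mathbf P^i+\mathbf P^ie_ie_i^T\mathbf P^i+Q(e_i-\varepsilon\theta_i\Gamma\mathbf 1)(e_i-\varepsilon\theta_i\Gamma\mathbf 1)^T,\\ \mathbf P^i(0)&=Pe_ie_i^T,\qquad e_i^T\hat K=e_i^T\mathbf P^i .\end{aligned} \tag{4}$$
Against linear feedback laws, each player faces a standard regulator problem, whose optimal feedback is unique. Hence a linear closed-loop equilibrium exists exactly when (4) is solvable on $[0,T]$, and it is then unique (see also [16, Ch. 6]). Moreover $\mathbf P^i\ge0$, and
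$$J_i=\mathbb E\,x(0)^T\mathbf P^i(T)x(0)+\sigma^2\int_0^T\operatorname{tr}\mathbf P^i\,d\tau . \tag{5}$$

Let $L=\mathbf A-\hat K+\nu I$. Define $b(\tau)\in\mathbb R^N$ and the matrices $S^i$ by
$$b'=(L^T-2\nu I)b+D\mathbf 1,\quad b(0)=0,\qquad \mathbf P^i=Pe_ie_i^T+\varepsilon\theta_i(e_ib^T+be_i^T)+S^i . \tag{6}$$
The reduced variables are
$$\beta=\langle b\rangle,\qquad p_i=\varepsilon^2\mathbf 1^TS^i\mathbf 1,\qquad\psi=\sum_ip_i,\qquad\omega_i=\varepsilon+|p_i|,\qquad \omega=\max_i\omega_i .$$

**Proposition 3.2.** *There are $M_0,\kappa>0$ with the following property. For all large $N$, the solution of (4) continues to exist as long as $\max_{j\ge2}p_j\le\kappa/2$. Put $\hat\omega_i(\tau)=\omega_i(\tau)+\int_0^\tau e^{-\kappa(\tau-s)}\omega_i(s)\,ds$. During that time:*

*(a) $0\le\beta\le\beta_*+C\varepsilon$, $\;p_i\ge-C\varepsilon^2$, $\;\sum_i|p_i|\le M_0$ and $\sum_i\hat\omega_i\le C$. For $\tau\ge1$, also $\beta\ge c$ and $q(\beta)\ge c$.*

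*(b) There is a function $H=h-\beta-\psi+O(\varepsilon)$, the same for all players, such that*
$$\beta'=(H-\nu)\beta+D+O(\varepsilon),\qquad p_i'=2Hp_i+p_i^2+\varepsilon^2\theta_i^2q(\beta)+\rho_i,\qquad|\rho_i|\le C\varepsilon\omega\hat\omega_i . \tag{7}$$

*(c) For $j\ne i$,*
$$\hat K_{ii}=P+p_i+O(\varepsilon),\qquad\hat K_{ij}=\varepsilon\theta_i\beta+p_i+O(\varepsilon\hat\omega_i),\qquad\operatorname{tr}\mathbf P^i=P+Np_i+O(\hat\omega_i).$$

**Proof.** See Appendix A.2. ∎

### C. Discussion

By (c), player $i$ applies the gain $\theta_i\beta+Np_i$ to the mean, and the mean evolves at rate $H$. The term $Np_i$ is the player's own effort to steer the population. It corresponds to the third Riccati block in [1], which is of order $N^{-2}$ on a fixed horizon and does not enter the limit control.

On long horizons, two terms in (7) compete. The source $\varepsilon^2\theta_i^2q$ spreads the effort over all players. The term $p_i^2$ concentrates it: a player who will pay more for stabilization later has more reason to act now.

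## IV. Main Results for Decentralized Control

### A. Horizons shorter than the population size

**Theorem 4.1.** *The following hold for all large $N$, uniformly in $i\ne j$.*

*(i) If $\gamma<0$, then (4) is solvable for all $\tau$. Uniformly in $\tau\geq0$,*
$$\hat K_{ii}=P+O(\varepsilon),\qquad N\hat K_{ij}=\theta_i\beta^\infty+O(\varepsilon).$$

*(ii) If $\gamma>0$, then (4) is solvable on $[0,cN]$. On this interval $\|\hat K\|\le C$ and $\hat K_{ii}=P+O(\varepsilon)$. With $\tau_N=(\log N)/(2H_*)$ and any fixed $\eta\in(0,1)$,*
$$N\hat K_{ij}=\begin{cases}\theta_i\beta^\infty(\tau)+o(1),&\tau\le(1-\eta)\tau_N,\\[1mm] \theta_iD/\nu+\gamma\theta_i^2/\langle\theta^2\rangle+o(1)+O(\tau/N),&(1+\eta)\tau_N\le\tau\le cN .\end{cases}$$

**Proof.** See Appendix B.1. ∎

In the second range the players share the effort, and together they make the mean marginally stable. The next theorem decides whether this arrangement lasts.

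### B. Emergence of a major player

Let $\delta_N=\theta_1-\max_{j\ge2}\theta_j$. For $\gamma>0$, let $\lambda$ be the unique positive root of
$$(h-\lambda)(\lambda+\nu)=D .$$

**Theorem 4.2.** *Let $\gamma>0$.*

*(i) Suppose that $\gamma<\sqrt{q_c}\,\liminf\Theta_N$, or that all $\theta_i$ equal $1$. Then $\hat K$ is uniformly minor. Uniformly in $\tau\ge\sqrt N$,*
$$\varepsilon\sum_i\sum_{j\ne i}\hat K_{ij}=h+o(1).$$

*(ii) Suppose that $\gamma>\sqrt{q_c}\,\limsup\Theta_N$ and $N\delta_N\to\infty$. For all large $N$, (4) is solvable for all $\tau$. If $\tau\ge CN(1+|\log\delta_N|)$, then*
$$\begin{aligned}&\hat K_{11}=P+2\lambda+O(\varepsilon),&&\hat K_{1j}=2\lambda+O(\varepsilon)&&(j\ne1),\\&\hat K_{ii}=P+O(\varepsilon),&&N\hat K_{ij}=\theta_i(h-\lambda)+O(\varepsilon)&&(i\ge2,\ j\ne i).\end{aligned} \tag{8}$$
*As $T\to\infty$, every limit point of $J_1/T$ equals $\sigma^2(2\lambda N+O(1))$. For $i\ge2$, every limit point of $J_i/T$ equals $\sigma^2(P+O(\varepsilon))$.*

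**Proof.** See Appendix B.2. ∎

**Corollary 4.3.** *Let $\gamma>0$.*

*(i) Let $\theta_2=\dots=\theta_N$, with $\delta_N\to0$ and $N\delta_N\to\infty$. If $\gamma>\sqrt{q_c}$, the conclusions of Theorem 4.2(ii) hold.*

*(ii) Let $\theta_2=\dots=\theta_N=\theta_1/\vartheta$ with $\vartheta>1$ fixed, and let $\gamma>\sqrt{q_c}\,(\vartheta-\sqrt{\vartheta^2-1})$. Put*
$$T_*=\int_0^{1/\vartheta^2}\frac{\gamma\,dy}{\gamma^2(1-y)-q_c\,y(1-\vartheta^2y)}<\infty .$$
*For each $\eta>0$ and all large $N$, $\|\hat K\|\le C$ for $\tau\le(T_*-\eta)N$, and (8) holds for $\tau\ge(T_*+\eta)N$.*

*(iii) Draw the exposures independently from a continuous density on $\mathbb R$ with mean one and compact support in $(0,\infty)$. Normalize them by their sample mean and relabel them as in (A1). Let $\theta_{\max}$ be the top of the support. If*
$$\gamma>\sqrt{q_c}\,\Big(\theta_{\max}-\mathbb E\sqrt{\theta_{\max}^2-\theta^2}\Big),$$
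*the conclusions of Theorem 4.2(ii) hold with probability tending to one.*

**Proof.** See Appendix B.3. ∎

### C. Discussion

Under (8), the controls are
$$u_1=-Px_1-2\lambda Nx^{(N)}+O(\langle|x|\rangle),\qquad u_i=-Px_i-\theta_i(h-\lambda)x^{(N)}+O(\varepsilon|x_i|+\varepsilon\langle|x|\rangle).$$
Suppose (8) holds throughout a fixed initial time interval. Substitution in (1) and Gronwall's inequality then give, in $L^1$,
$$x^{(N)}(t)\to e^{-\lambda t}\bar x_0,\qquad \frac{x_1(t)}N\to-2\lambda\bar x_0\int_0^te^{-\nu(t-s)-\lambda s}\,ds .$$
So, when $\bar x_0\neq0$, one player carries a macroscopic part of the mean. The feedback of the other players alone would let the mean grow at rate $\lambda$. Player 1 turns this into decay at rate $\lambda$.

As an example, take $A=-4$, $Q=9$ and $\Gamma=0$, with exposures as in Corollary 4.3(i). Then $\gamma=(4G-25)/5$ and $\sqrt{q_c}=3G/5$.

| Coupling | Closed-loop equilibrium on long horizons |
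|---|---|
| $0<G<25/4$ | The gains converge to those of (3). |
| $25/4<G<25$ | All players stay minor and share the stabilization. |
| $G>25$ | Player 1 becomes a major player. |

Theorem 3.1 applies for every $G>9$, so the open-loop gains remain uniformly minor across $G=25$. For $G>25$, the closed-loop gain of an ordinary player on the mean tends to $h$ when the players are identical. It tends to $h-\lambda$ after the vanishing perturbation of player 1.

## V. Conclusion

In the scalar game (1)–(2) under (A1)–(A2), closed-loop play on long horizons can turn one minor player into a major one, and the threshold is explicit. For the parameters of Theorem 3.1, open-loop play does not. The agreement between the two strategy classes on fixed horizons therefore does not extend to long ones.

Our results concern linear closed-loop equilibria and the terminal weight $P$. They do not cover the boundary cases or vector states. Apart from identical players, they also leave open the case of leads $\delta_N=O(1/N)$ above the threshold.

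## Appendix A. Proofs for Results in Section III

### A.1. Proof of Theorem 3.1

Put $\tilde A=A+G$, $[\theta]=\operatorname{diag}(\theta)$ and $\mathsf J=\varepsilon\theta\mathbf 1^T$. Then $\mathsf J^2=\mathsf J$.

The cost $J_i$ is strictly convex in $u_i$, and involves only $u_i$ and the pair $(x_i,x^{(N)})$. Its first variation shows that $u$ is an equilibrium exactly when $u_i=-\pi_i-z_i$, where, up to martingale terms,
$$d\pi_i=-(A\pi_i+Qx_i)dt,\qquad dz_i=-(\tilde Az_i+\varepsilon G\theta_i\pi_i)dt,\qquad\pi_i(T)=Px_i(T),\quad z_i(T)=0 .$$
Consider the matrix system
$$X'=-\mathbf AX+Y+Z,\qquad Y'=QX+AY,\qquad Z'=\tilde AZ+\varepsilon G[\theta]Y,\qquad(X,Y,Z)(0)=(I,PI,0).$$
Suppose $X$ is invertible on $[0,T]$. Then $\pi=YX^{-1}x$ and $z=ZX^{-1}x$ give a solution. It is the only one, because the differences $\pi-YX^{-1}x$ and $z-ZX^{-1}x$ solve a homogeneous linear backward equation with zero terminal value. The gain is $\check K=\mathbf A+X'X^{-1}$.

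*Spectral decomposition.* Without the term $\varepsilon G[\theta]Y$, the generator acts by fixed $3\times3$ matrices on the ranges of $\mathsf J$ and $I-\mathsf J$. Each has the simple eigenvalue $\tilde A$. The remaining eigenvalues are $\pm\nu$, $-H_*$ and $H_*-G$, all at most $\nu$. The unperturbed solution has $Z=0$ and
$$X^0=e^{\nu\tau}(I-\mathsf J)+e^{-\int_0^\tau(h-\beta^\infty)}\mathsf J .$$
Set
$$\chi=(\tilde A^2-\nu^2)I+G^2\mathsf J,\qquad U_0=G\chi^{-1},\qquad W_0=PI+Q(\tilde A+\nu)\chi^{-1}.$$
These are combinations of $I-\mathsf J$ and $\mathsf J$ with fixed positive coefficients.

Fix $\nu_1\in(\nu,\tilde A)$. Take one contour around $\tilde A$ and another in $\{\operatorname{Re}s\le\nu_1\}$ around the remaining eigenvalues. On these contours the resolvent is bounded uniformly in $N$, and the perturbation changes it by $O(\varepsilon)$.

The spectral subspace near $\tilde A$ is therefore a graph over $Z$, with $X=UZ$ and $U=U_0+O(\varepsilon)$. On it, $Z'=\Lambda Z$ with $\Lambda=\tilde AI+O(\varepsilon)$. The Laplace transforms satisfy $\hat Z=\varepsilon G[\theta]\hat Y/(s-\tilde A)$, and the unperturbed one has $G\hat Y^0(\tilde A)=W_0$. So the spectral projection of the initial value has $Z$-component $\varepsilon W$, with $W=[\theta]W_0+O(\varepsilon)$. Consequently
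$$X=X^0+\varepsilon Ue^{\tau\Lambda}W+O(\varepsilon e^{\nu_1\tau}), \tag{9}$$
and the derivative of the remainder obeys the same bound.

*Large $\tau$.* The inverse of the middle term of (9) has norm at most $CNe^{-(\tilde A-C\varepsilon)\tau}$. For $\tau\ge C\log N$ with $C$ large, it follows that $X$ is invertible and $X'X^{-1}=\tilde AI+O(\varepsilon)$. This gives the stated limit.

*Intermediate $\tau$.* Let $\tau_0\le\tau\le C\log N$ and $m=\varepsilon e^{\tilde A\tau}$. By (9),
$$X=U_0BW_0+m\,O\big(e^{-(\tilde A-\nu_1)\tau_0}+\varepsilon\log N\big),\qquad B=c_0(I-\mathsf J)+c_1\mathsf J+m[\theta],$$
where $0<c_1(\tau)\le Cc_0(\tau)$. The projection $\mathsf J$ is orthogonal for the inner product $\varepsilon\sum_ix_iy_i/\theta_i$, so $B\ge m\theta_-$ in that inner product. Hence $Bx=y$ implies $|\langle x\rangle|\le C|y|_\infty/m$. Since
$$x_i=\frac{y_i+(c_0-c_1)\theta_i\langle x\rangle}{c_0+m\theta_i},$$
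we obtain $\|B^{-1}\|\le C/m$. For a large fixed $\tau_0$ and large $N$, $X$ is thus invertible with $\|X^{-1}\|\le C/m$.

Also $X^0=X+O(m)$ and $X'=(X^0)'+O(m)$, and $(X^0)'(X^0)^{-1}$ is bounded. Therefore $X'X^{-1}$ is bounded.

Finally, on $[0,\tau_0]$ we have $X=X^0+O(\varepsilon)$, with the same conclusion. ∎

### A.2. Proof of Proposition 3.2

**Step 1: exact equations.** Put $K_i=\mathbf P^ie_i-Pe_i$ and $L_i=L^Te_i=\varepsilon\theta_iG\mathbf 1-K_i$. Substituting (6) in (4) and using $P^2-2\nu P+Q=0$ gives
$$(S^i)'=S^i(L-\nu I)+(L-\nu I)^TS^i+W^i,\qquad S^i(0)=0,$$
$$W^i=\varepsilon\theta_i(L_ib^T+bL_i^T)+K_iK_i^T+\varepsilon^2\theta_i^2Q\Gamma^2\mathbf 1\mathbf 1^T .$$

We use a moving direction $\ell$, defined by
$$\ell'=L^T\ell-\langle L^T\ell\rangle\ell+\varepsilon S^1\mathbf 1-p_1\ell,\qquad\ell(0)=\mathbf 1 .$$
It satisfies $\langle\ell\rangle\equiv1$. Let $\Pi f=f-\langle f\rangle\ell$, and set
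$$\xi=\Pi\mathbf 1,\qquad\zeta=\Pi b,\qquad v_i=\varepsilon\Pi S^i\mathbf 1,\qquad V^i=\Pi S^i\Pi^T .$$
Then $\mathbf 1=\ell+\xi$, $\;b=\beta\ell+\zeta$ and
$$S^i=p_i\ell\ell^T+\ell v_i^T+v_i\ell^T+V^i . \tag{10}$$

Let $r_i=\langle L_i\rangle$, let $E$ be the matrix with columns $E_i=\Pi L_i$, and put $H=r^T\ell-\nu$. Thus $L^T=\ell r^T+E$ and $\ell'=E\ell+v_1$. From $K_i=\varepsilon\theta_i(b+b_ie_i)+S^ie_i$ we get
$$\begin{aligned}k_i&:=\langle K_i\rangle=\varepsilon\theta_i\beta+\varepsilon^2\theta_ib_i+p_i\ell_i+(v_i)_i,&r_i&=\varepsilon\theta_iG-k_i,\\ \Pi K_i&=\varepsilon\theta_i\zeta+F_i,&E_i&=\varepsilon\theta_i(G\xi-\zeta)-F_i,\end{aligned} \tag{11}$$
where $F_i=\varepsilon\theta_ib_i(e_i-\varepsilon\ell)+\ell_iv_i+V^ie_i$. Comparing components along $\ell$ and in the mean-zero subspace yields
$$\begin{aligned}\beta'&=(H-\nu)\beta+D+r^T\zeta,\\ \xi'&=-E\ell-v_1,\qquad \zeta'=(E-2\nu I)\zeta+D\xi-\beta v_1,\\ p_i'&=2Hp_i+2r^Tv_i+(k_i-\varepsilon\theta_i\beta)^2+\varepsilon^2\theta_i^2q(\beta),\\ v_i'&=(H-\nu)v_i+Ev_i+V^ir-p_iv_1+\varepsilon\Pi W^i\mathbf 1,\\ (V^i)'&=-2\nu V^i+EV^i+V^iE^T-v_1v_i^T-v_iv_1^T+\Pi W^i\Pi^T .\end{aligned} \tag{12}$$

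**Step 2: bootstrap hypotheses.** Take $M_0=\beta_*+2|h|+1$ and $\kappa=D/(4M_0)$. Consider an interval starting at $0$ on which $\max_{j\geq2}p_j\le\kappa/2$ and
$$\begin{gathered}|\beta|\le M_0,\qquad\sum_i|p_i|\le M_0,\qquad\max_i\big(|v_i|_1+|V^i|_1\big)\le\varepsilon^{3/4},\\|\xi|_\infty+|\zeta|_\infty+\sum_i\big(|v_i|_\infty+|V^i|_\infty\big)\le\varepsilon^{3/4}.\end{gathered} \tag{13}$$
We will improve every inequality in (13) strictly.

By (11), $|r|_1\le C$ and $H=h-\beta-\psi+O(\varepsilon^{3/4})$. The operator norms of $E$ on $\ell^1$ and on $\ell^\infty$ are $O(\varepsilon^{3/4})$. Hence $\beta'\ge(H-\nu)\beta+D/2$. This gives $\beta\ge0$, and $\beta\ge c$ for $\tau\ge1$. It also gives $H-\nu\le\beta'/\beta-2\kappa$ for $\tau\ge1$, so
$$\exp\int_s^\tau(H-\nu)\le Ce^{-2\kappa(\tau-s)}\qquad(0\le s\le\tau). \tag{14}$$

**Step 3: transverse estimates.** Let $|\cdot|$ be either entrywise norm, and suppose that $|\xi|+|\zeta|\le C$ in that norm. The matrix $W^i$ is a combination of products of the four vectors $\varepsilon\theta_ib$, $\varepsilon\theta_i\mathbf 1$, $L_i$ and $K_i$. By (11), their means are $O(\omega_i+|v_i|)$ and their $\Pi$-parts are $O(\varepsilon+|v_i|+|V^i|)$. Further,
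$$\begin{aligned}\varepsilon\Pi W^i\mathbf 1&=\varepsilon\theta_i(\beta E_i+r_i\zeta)+k_i\Pi K_i+\varepsilon^2\theta_i^2Q\Gamma^2\xi\\&=p_iv_i+O\big(\varepsilon^{3/4}|v_i|+\varepsilon\omega_i+|V^i|\big).\end{aligned}$$
For $i=1$, the term $p_1v_1$ cancels in (12). This is the reason for our choice of $\ell$. For large $N$, the upper right derivatives therefore satisfy
$$\begin{aligned}|V^i|'&\le-\nu|V^i|+C\big(\varepsilon^2+|v_i|^2+|v_1||v_i|\big),\\|v_1|'&\le(H-\nu+\kappa)|v_1|+C\big(\varepsilon\omega_1+|V^1|\big),\\|v_j|'&\le(H-\nu+\kappa)|v_j|+C\big(\varepsilon\omega_j+\omega_j|v_1|+|V^j|\big),\qquad j\ge2 .\end{aligned} \tag{15}$$

Use the sup norm first. From (13)–(15) we obtain, in this order,
$$\sum_i|V^i|_\infty\le C\varepsilon,\qquad|v_1|_\infty\le C\varepsilon,\qquad\sum_i|v_i|_\infty\le C\varepsilon .$$
Then (11) and (12) give, coordinate by coordinate,
$$\xi'=-G\xi+\zeta+O(\varepsilon),\qquad\zeta'=D\xi-2\nu\zeta+O(\varepsilon).$$
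The coefficient matrix is Hurwitz by (A2), so $|\xi|_\infty+|\zeta|_\infty\le C\varepsilon$.

In particular $|\xi|_1+|\zeta|_1\le C$, so (15) now holds in the $\ell^1$ norm. It gives $|V^i|_1\le C\varepsilon^{3/2}$ and then $|v_i|_1\le C\varepsilon$. A second application gives
$$|V^i|_1\le C\varepsilon^2,\qquad|v_i|_1\le C\varepsilon\hat\omega_i . \tag{16}$$

**Step 4: conclusion.** By (13), $\sum_i\hat\omega_i\le C$. By (11) and (16), $k_i=\varepsilon\theta_i\beta+p_i+O(\varepsilon\hat\omega_i)$ and $|r|_\infty\le C\omega$. Substitution in (12) proves (b). Formulas (6), (10) and (16) prove (c).

Since $0\le\mathbf 1^T\mathbf P^i\mathbf 1=P+2\theta_i\beta+N^2p_i$, we have $p_i\ge-C\varepsilon^2$. Thus $\sum_i|p_i|\le\psi+C\varepsilon$, and (7) gives
$$\beta'\le(h-\nu-\beta)\beta+D+C\varepsilon,\qquad\psi'\le\psi(2h-\psi)+C\varepsilon .$$
Hence $\beta\le\beta_*+C\varepsilon<G$ and $\sum_i|p_i|\le2|h|+o(1)$. This proves (a) and completes the strict improvement of (13). All unknowns are bounded under (13), so the solution can be continued. ∎

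## Appendix B. Proofs for Results in Section IV

We use the following standard fact. Let a smooth vector field have a hyperbolic sink, and add a perturbation of size $O(\varepsilon)$. For small $\varepsilon$, a solution starting in a fixed compact subset of the basin is within $Ce^{-c\tau}+C\varepsilon$ of the sink at every later time $\tau$. This follows from continuous dependence and a local quadratic Lyapunov function.

### B.1. Proof of Theorem 4.1

By (7), the difference $d=\beta-\beta^\infty$ satisfies
$$d'=(h-\nu-\beta-\beta^\infty)d-\psi\beta+O(\varepsilon).$$
Here $\beta\ge0$ and $h-\nu-\beta^\infty\to-D/\beta_*<0$. Hence
$$|\beta-\beta^\infty|(\tau)\le C\Big(\varepsilon+\sup_{[0,\tau]}|\psi|\Big). \tag{17}$$

**(i)** As long as $\max_i|p_i|\le\varepsilon^{3/2}$, (17) gives $H\le H_*/2<0$ after a fixed time. Then (7) gives $p_i=O(\varepsilon^2)$, so this bound holds forever. Now apply (17) and Proposition 3.2(c).

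**(ii)** Fix $M\ge M_1:=5M_0(\theta_+/\theta_-)^2$, and let $\tau^M$ be the first time at which $\max_ip_i=M\varepsilon$. On $[0,\tau^M]$, Proposition 3.2 applies and $\rho_i=O(\varepsilon^3)$.

*Ratios.* Integrating (7) over $[0,1]$ gives
$$p_i(1)=\varepsilon^2\big(c_1\theta_i^2+O(\varepsilon)\big),\qquad c_1=\int_0^1e^{2\int_s^1(h-\beta^\infty)}q(\beta^\infty(s))\,ds>0 . \tag{18}$$
By (7), $p_1$ stays positive on $[1,\tau^M]$. Put $y_j=p_j/p_1$ and $\alpha_j=(1-\theta_j^2/\theta_1^2)^{1/2}$. Whenever $p_1>0$,
$$y_j'=-p_1y_j(1-y_j)+\frac{\varepsilon^2\theta_1^2q(\beta)}{p_1}\,(1-\alpha_j^2-y_j)+\frac{\rho_j-y_j\rho_1}{p_1}. \tag{19}$$
While $|y_j|\le2$ on $[1,\tau^M]$, the first term is $O(\varepsilon)$. The other two together push $y_j$ toward $1-\alpha_j^2$ whenever it is more than $C\varepsilon$ away. So
$$y_j=\theta_j^2/\theta_1^2+O(\varepsilon\tau)\qquad\text{for }1\le\tau\le\min(\tau^M,cN). \tag{20}$$
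Since $Np_j=\psi y_j/\langle y\rangle$, for small $c$ this gives $Np_j<M$. Hence $\tau^M\ge cN$.

*Aggregate variables.* On $[1,\tau^M]$ we have $c\varepsilon\le\psi'-2H\psi\le C\varepsilon$. So $(\beta,\psi)$ solves an $O(\varepsilon)$ perturbation of
$$\beta'=(\mathcal H-\nu)\beta+D,\qquad\psi'=2\mathcal H\psi,\qquad\mathcal H=h-\beta-\psi .$$
For this planar system, $\mathcal H'=\mathcal H^2-(G+\psi)\mathcal H+\nu(\gamma-\psi)$, and therefore
$$\Big(\frac{\mathcal H^2+\nu\gamma}{\psi}+\nu\log\psi\Big)'=-\frac{2(G+\psi)\mathcal H^2}{\psi}.$$
The function in brackets has compact sublevel sets in $\{\psi>0\}$. By LaSalle's principle, $(\beta,\psi)=(D/\nu,\gamma)$ attracts this half-plane. Its Jacobian has trace $-(G+\gamma)$ and determinant $2\nu\gamma$, so it is a hyperbolic sink.

Fix a small $\psi_0>0$. Until $\psi$ reaches $\psi_0$, (17) gives $H=h-\beta^\infty+O(\psi_0)$. Since $\psi(1)$ is of order $\varepsilon$, that level is reached at time $(1+O(\psi_0)+o(1))\tau_N$. As $\psi_0$ is arbitrary, $\psi=o(1)$ for $\tau\le(1-\eta)\tau_N$. The fact on sinks then gives
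$$(\beta,\psi)=(D/\nu,\gamma)+o(1)\quad\text{uniformly on }[(1+\eta)\tau_N,\tau^M],\ \text{for each fixed }M\ge M_1. \tag{21}$$
Combine (17), (20), (21) and Proposition 3.2(c). ∎

### B.2. Proof of Theorem 4.2

For $\tau\ge\sqrt N$, introduce the time $s$ with $ds=p_1\,d\tau$, and write a dot for $d/ds$. Since $p_1=\varepsilon\psi/\langle y\rangle$,
$$\frac{d\tau}{ds}=\frac{N\langle y\rangle}{\psi}. \tag{22}$$
Whenever the $y_j$ are bounded and all $\rho_i=O(\varepsilon p_1^2)$, equation (19) becomes
$$\dot y_j=-y_j(1-y_j)+a(1-\alpha_j^2-y_j)+O(\varepsilon),\qquad a=\frac{\theta_1^2q(\beta)\langle y\rangle^2}{\psi^2}. \tag{23}$$
Note that $\Theta_N=\theta_1(1-\langle\alpha\rangle)$ and $1-\alpha_j\ge c$.

**Part (i).** If the players are identical, uniqueness for (4) gives $p_i=\varepsilon\psi$, so $\tau^{M_1}=\infty$.

In the other case, fix a small $\eta>0$. We claim that for all $\tau\ge\sqrt N$,
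$$(1-\eta)(1-\alpha_j)<y_j<1+\eta . \tag{24}$$
This holds at $\sqrt N$ by (20). While it holds, $\langle y\rangle\ge c$, so $\tau<\tau^M$ for a fixed $M$. Thus (21) and (23) apply. If $\eta$ is small enough,
$$a\ge(1-\eta)^2q_c\Theta_N^2/\gamma^2-o(1)\ge1+2\eta .$$
At the upper boundary of (24), this gives $\dot y_j\le-\eta^2+O(\varepsilon)<0$. At the lower boundary, $1-\alpha_j^2-y_j\ge0$, so
$$\dot y_j\ge(1-y_j)^2-\alpha_j^2-C\varepsilon\ge\eta^2(1-\alpha_j)^2-C\varepsilon>0 .$$
Hence (24) persists and $\tau^M=\infty$. In both cases, (21) and Proposition 3.2(c) finish the proof.

**Part (ii).** Let $\delta=\min_{j\ge2}\alpha_j^2\in(0,1)$. It is comparable to $\delta_N$, so $\varepsilon/\delta\to0$.

**Step 1: player 1 keeps its lead.** We show that for all $\tau\ge1$ and $j\geq2$,
$$p_1>0,\qquad y_j<1-\delta/2,\qquad p_j<\kappa/2 . \tag{25}$$
By Proposition 3.2, this implies global solvability.

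On $[1,\sqrt N]$ only the middle inequality needs proof. It holds at $\tau=1$ by (18). At $y_j=1-\delta/2$, (19) gives $y_j'\le-(\varepsilon^2/p_1)(c\delta-C\varepsilon)<0$.

Now let $\tau\ge\sqrt N$, up to the first failure of (25). By (7),
$$\psi'\ge2(H_*-\psi)\psi-C\varepsilon .$$
Hence $\psi\ge c$ and $p_1\ge\varepsilon\psi\ge c\varepsilon$. It follows that $\omega\le Cp_1$ and $y_j\ge-C\varepsilon$.

Since $\sum_jp_j^2\le p_1(\psi+C\varepsilon)$, equation (7) also gives $(\log(p_1/\psi))'\ge-C\varepsilon$. Together with $\omega=O(\varepsilon)$ before time $\sqrt N$, this shows
$$\omega(\tau')\le Ce^{C\varepsilon(\tau-\tau')}p_1(\tau)\qquad\text{for all }\tau'\le\tau .$$
Therefore $\hat\omega_i\le Cp_1$, and
$$|\rho_i|\le C\varepsilon p_1^2,\qquad\sum_i|\rho_i|\le C\varepsilon p_1 . \tag{26}$$
So (23) holds. At $y_j=1-\delta/2$ it gives $\dot y_j\le-\delta/4+C\varepsilon<0$. The middle inequality in (25) cannot fail.

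For the last inequality, put $R_j=\psi(1/p_j-1/p_1)$ if $p_j>0$, and $R_j=\infty$ otherwise. At time $\sqrt N$ we have $R_j\ge c\delta/\varepsilon\to\infty$. By (7),
$$R_j'=\frac{\psi'-2H\psi}{\psi}R_j-\psi\varepsilon^2q(\beta)\Big(\frac{\theta_j^2}{p_j^2}-\frac{\theta_1^2}{p_1^2}\Big)-\psi\Big(\frac{\rho_j}{p_j^2}-\frac{\rho_1}{p_1^2}\Big).$$
Suppose that $R_j$ reaches a large fixed value $R$. Then $p_j=\psi(1-y_j)/R\gg\varepsilon$ and $p_1/p_j=1+Rp_1/\psi$. We bound the three terms from below:

- The first is at least $cR(p_1^2+\varepsilon)$, by (7) and (26).
- The second is at least $-C\varepsilon^2R/p_j=-o(\varepsilon)$, because $\theta_j\le\theta_1$.
- The third is at least $-C\varepsilon(1+R^2p_1^2)$, by (26).

Here $c$ and $C$ do not depend on $R$. So $R_j'>0$ if $R$, and then $N$, are large. Hence $R_j>R$ throughout, and $p_j\le M_0/R<\kappa/2$. This proves (25).

**Step 2: the effort concentrates.** We have $a\le C_1\langle y\rangle^2$ for a constant $C_1$. Fix
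$$0<\eta\le\min\Big\{\frac1{24C_1},\frac{\theta_-^2}{4\theta_+^2}\Big\}.$$
At time $\sqrt N$, $\langle y\rangle>\eta$. While $\langle y\rangle\ge\eta$, we have $p_1\le M_0\varepsilon/\eta$, so (21) applies. Consider the entropy
$$\mathcal E=\varepsilon\sum_{j\ge2}\log(1-y_j)\in[\log(\delta/2),\,C\varepsilon].$$
By (23), (25) and the Cauchy–Schwarz inequality,
$$\dot{\mathcal E}=\varepsilon\sum_{j\ge2}\Big(y_j-a+\frac{a\alpha_j^2}{1-y_j}\Big)+O(\varepsilon/\delta)\ \ge\ \langle y\rangle-a+\frac{a\langle\alpha\rangle^2}{1-\langle y\rangle}-o(1).$$
Put $k=\psi/(\theta_1\sqrt{q(\beta)})$, so that $\langle y\rangle=ak^2/\langle y\rangle$. A second use of Cauchy–Schwarz gives
$$\dot{\mathcal E}\ge a\Big(\frac{k^2}{\langle y\rangle}+\frac{\langle\alpha\rangle^2}{1-\langle y\rangle}-1\Big)-o(1)\ge a\big((k+\langle\alpha\rangle)^2-1\big)-o(1).$$
By the hypothesis of part (ii),
$$k+\langle\alpha\rangle-1=\frac{\gamma/\sqrt{q_c}-\Theta_N}{\theta_1}+o(1)\ge c .$$
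Thus $\dot{\mathcal E}\ge c\eta^2$. By the bounds on $\mathcal E$ and (22), $\langle y\rangle$ reaches $\eta$ at a time $\tau\le C\eta^{-2}N\log(2/\delta)$.

**Step 3: it concentrates on player 1.** Reset $s=0$ at that time. While $\langle y\rangle\le3\eta$, we have $a\le\langle y\rangle/8\le\eta/2$. For $j\ge2$, (23) gives
$$\dot y_j\le-(1-y_j)(y_j-a)+C\varepsilon . \tag{27}$$
Since $1-y_j\ge\delta/2\gg\varepsilon$, it follows that $\dot y_j\le-y_j(1-y_j)/4$ whenever $y_j\ge\eta$. In particular $y_j\le\max(y_j(0),\eta)$. Hence $\langle y\rangle\le2\eta+C\varepsilon$, and the bound $3\eta$ is never reached.

By comparison with the logistic equation, all $y_j$ with $j\ge2$ are at most $\eta$ after $s_1=4\log(2/(\delta\eta))$. From then on, $\bar y=\max(0,y_2,\dots,y_N)$ satisfies $\dot{\bar y}\le-\bar y/4+C\varepsilon$, by (27) and $a\le(\bar y+\varepsilon)/8$. So
$$\bar y\le\eta e^{-(s-s_1)/4}+C\varepsilon .$$
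For all $s\ge s_1+4\log N$, we therefore have $y_j=O(\varepsilon)$ for $j\geq2$, and $p_1=\psi/\sum_jy_j\ge c$. By (22), the amount of $\tau$-time spent in this step is at most
$$CN\eta\log\frac{2}{\delta\eta}+C\log N, \tag{28}$$
with $C$ independent of $\eta$.

**Step 4: the limit.** After a further $C\log N$ units of time, $\hat\omega_j=O(\varepsilon)$ for $j\ge2$, and so $\rho_j=O(\varepsilon^2)$. Then (19) reads $y_j'=-p_1y_j+O(\varepsilon^2)$. After another $C\log N$ units, $p_j=O(\varepsilon^2)$ and $\psi=p_1+O(\varepsilon)$.

Now $(\beta,p_1)$ lies in a fixed compact subset of the open quadrant. It solves an $O(\varepsilon)$ perturbation of
$$\beta'=\beta(h-\nu-\beta-p)+D,\qquad p'=p(2h-2\beta-p).$$
Each forward orbit of this system in the open quadrant is bounded. It stays away from the axes, because $D>0$ and $\limsup\beta\le\beta_*<h$.

After division by $\beta p$, the vector field has negative divergence, so there are no periodic orbits. The only equilibrium in the open quadrant is $(h-\lambda,2\lambda)$. Its Jacobian has negative trace and determinant
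$$2\lambda(2\lambda+\nu-h)=2\lambda\sqrt{(h-\nu)^2+4\nu\gamma}>0 .$$
By the Poincaré–Bendixson theorem, this sink attracts the open quadrant. After another $C\log N$ units of time, $(\beta,p_1)=(h-\lambda,2\lambda)+O(\varepsilon)$.

Proposition 3.2(c) now gives (8). The statements about costs follow from (5), since $\mathbf P^i$ is bounded in $\tau$ for fixed $N$. ∎

### B.3. Proof of Corollary 4.3

**(i)** Here $\Theta_N\to1$, so Theorem 4.2(ii) applies.

**(ii)** Here $\theta_1\to\vartheta$ and $\Theta_N\to\vartheta-\sqrt{\vartheta^2-1}$. Let $f(y)=\gamma^2(1-y)-q_cy(1-\vartheta^2y)$. This function is positive on $[0,\vartheta^{-2}]$. That is immediate if $\gamma^2\ge q_c$, and otherwise the hypothesis makes its discriminant negative.

By symmetry, $y_2=\dots=y_N=:y$. For fixed small $\eta'>0$ and while $\langle y\rangle\ge\eta'$, equations (20)–(23) give
$$Ny'=-f(y)/\gamma+o(1),\qquad y(\sqrt N)=\vartheta^{-2}+o(1).$$
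So $\langle y\rangle$ reaches $\eta'$ at time $N(T_*+O(\eta')+o(1))$, and $\|\hat K\|$ is bounded until then. By (28) and Step 4, (8) holds after a further time $CN\eta'\log(1/\eta')+o(N)$. Choose $\eta'$ small in terms of $\eta$.

**(iii)** The law of large numbers gives $\Theta_N\to\theta_{\max}-\mathbb E\sqrt{\theta_{\max}^2-\theta^2}$. Let $\varphi$ be the density, and let $Y$ be the maximum of $N-1$ samples. For fixed $R$, the probability that the two largest of $N$ samples differ by at most $R/N$ is at most $R\,\mathbb E\sup_{u\ge Y}\varphi(u)$.

This tends to zero, because $Y\to\theta_{\max}$ and $\varphi(\theta_{\max})=0$. So there are deterministic $R_N\to\infty$ with $\mathbb P(N\delta_N\ge R_N)\to1$. The proof of Theorem 4.2(ii) is uniform over all profiles with $N\delta_N\ge R_N$ and a fixed margin above the threshold. ∎
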